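# Exact Sampling from Entry-Exit Models and the Lifetime of the Best Firm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a given exit threshold, Kamihigashi and Stachurski obtained exact draws from the stationary distribution of Hopenhayn's entry-exit model when productivity is bounded, incumbent dynamics are monotone and entrants have full support. We remove the condition on entrants and give a sampler that makes at most $20M$ simulator calls on average, where $M$ is the expected lifetime of a firm that starts with maximal productivity. The sampler needs no bound on $M$. At every model whose incumbent dynamics are continuous and strictly increasing, with no atom at the threshold, any black-box sampler that is exact on the Kamihigashi–Stachurski class needs at least $M$ calls per draw on average. Monotonicity can be dropped, with a larger constant, if expected lifetime is bounded and a state that maximizes it is known. Knowing a state that maximizes it within a factor $1+\delta$ is not enough.

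*Keywords:* Perfect simulation, firm dynamics, regeneration, lower bounds

*JEL Classifications:* C61, C63

## 1 Introduction

Quantitative work on firm turnover often rests on the model of Hopenhayn (1992), in which firms leave when their productivity falls below a threshold and are replaced by entrants (see, e.g., Hopenhayn and Rogerson, 1993). The predictions of the model are read from its stationary distribution, which is rarely available in closed form. Forward simulation approximates this distribution, but leaves a bias that is hard to assess.

Kamihigashi and Stachurski (2013), henceforth KS, removed the bias by adapting the coupling from the past (CFTP) method of Propp and Wilson (1996). The published version of their work (Kamihigashi and Stachurski, 2015) also uses CFTP. KS take productivity in $[0,1]$, monotone incumbent dynamics and an entrant distribution with full support. They prove that the coalescence time has a geometric tail. The rate they obtain can be very slow, and coalescence itself can take arbitrarily long even when no firm lives more than two periods. Without a condition on entrants it may never occur.

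In this paper we relate the cost of exact sampling to one number, the largest expected lifetime $M$ of a firm. The exit rule is given throughout, and the model is accessed only through a simulator. There are four results.

1. For monotone models on $[0,1]$ in which the most productive firm can exit, an elementary algorithm returns an exact draw after at most $20M$ calls on average. Its cost has an exponential tail on the scale $M$. The entrant distribution is arbitrary, and periodic models are allowed (theorem 3.1).
2. Suppose that the incumbent dynamics are also continuous and strictly increasing, with no atom at the threshold. Then any sampler that is exact on the KS class needs at least $nM$ calls on average to produce $n$ independent draws. Our algorithm is therefore optimal within a factor of 20 at each such model (theorem 3.2).
3. On any state space, and without monotonicity, $O(kM)$ calls suffice if $M$ is finite and is attained at one of $k$ known states (theorem 3.3).
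4. Exact sampling is impossible in general if the known state attains $M$ only within a factor $1+\delta$. For monotone models on a separable metric space with a closed order and a least element, it is possible if and only if finitely many states dominate all incumbent states (theorem 3.4).

Other general methods for infinite state spaces take quantitative information as an input. Murdoch and Green (1998) use a known minorization. Lee, Doucet and Łatuszyński (2014) use a known lower bound $\beta$ on the probability of moving to an atom from any state, and obtain expected cost $O(1/\beta)$. Kendall (2004) and Connor and Kendall (2007) work from drift conditions, and Flegal and Herbei (2012) from a tail bound on regeneration times. No such information is needed for finite chains (Asmussen, Glynn and Thorisson, 1992; Propp and Wilson, 1998), but Asmussen et al. show that no exact sampler covers all countable chains. Our algorithms are given no numerical bound. They only need to know where the longest-lived firms start.

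Several ingredients are borrowed. Sampling from the occupation measure of a regeneration cycle goes back to Asmussen et al. (1992). Returning the state that precedes a successful block of shocks, and setting the block length by an independent run, are ideas from Wilson's (2000) read-once CFTP. The difference here is that a block succeeds when a single firm exits, so that paths never have to coalesce. Theorem 3.3 uses the Bernoulli factory of Nacu and Peres (2005), in the spirit of Lee et al. (2014). The proof of theorem 3.4 follows the pattern of the impossibility arguments of Asmussen et al. (1992) and Keane and O'Brien (1994).

Section 2 describes the model and the result of KS. Section 3 presents the algorithms and theorems, and section 4 concludes. Proofs are collected in section 5.

## 2 Preliminaries

### 2.1 The Model

Fix a measurable space $S$ and a measurable exit set $A\subset S$. A *model* consists of an entrant distribution $\nu$ and a measurable function $g:S\times[0,1]\to S$. The state evolves according to

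$$\Phi_{t+1}=g(\Phi_t,U_{t+1})\ \text{ if }\Phi_t\notin A,\qquad \Phi_{t+1}=Z_{t+1}\ \text{ if }\Phi_t\in A. \tag{1}$$

The shocks $U_t$ are uniform on $[0,1]$, the entrant draws $Z_t$ have law $\nu$, and all are independent. Let $P(\phi,\cdot)$ be the law of $g(\phi,U_1)$, and put

$$K(\phi,\cdot):=\mathbb 1\{\phi\notin A\}P(\phi,\cdot),\qquad Q(\phi,\cdot):=K(\phi,\cdot)+\mathbb 1\{\phi\in A\}\nu,\qquad G:=\sum_{t\ge0}K^t .$$

Then $Q$ is the stochastic kernel of (1). The *lifetime* of a firm started at $\Phi_0=\phi$ is $\tau:=1+\min\{t\ge0:\Phi_t\in A\}$, so that $K^t(\phi,S)=\mathbb P_\phi\{\tau>t\}$. Write

$$h(\phi):=\mathbb E_\phi\tau=G(\phi,S),\qquad M:=\sup_{\phi\in S}h(\phi),\qquad m:=\int h\,d\nu .$$

Our first two theorems concern Hopenhayn's setting.

**Assumption 2.1.** $S=[0,1]$ and $A=[0,x)$ for a given $x\in(0,1)$. Each map $g(\cdot,u)$ is increasing, and $\mathbb P_1\{\tau<\infty\}>0$.

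"Increasing" is meant in the weak sense. When $P$ is stochastically monotone, the inverse transform supplies such a $g$. The following facts are standard.

**Lemma 2.1.** *If $M<\infty$, then $\mu:=\nu G/m$ is the unique stationary distribution of $Q$, and $\mu(A)=1/m$. Under assumption 2.1, $h$ is increasing and $M=h(1)<\infty$.*

### 2.2 Simulation

A *sampler* knows $S$ and $A$, makes measurable decisions, and has free access to its own random numbers. It learns about the model only through *calls*. A call returns either a new entrant draw or a value $g(\phi,U)$. In the second case the sampler chooses $\phi$, and chooses whether $U$ is a new shock or a particular one used before. It does not see $U$ itself.

Let $N$ be the number of calls, with $N=\infty$ if the sampler does not halt. A sampler is *exact* on a class of models if, for each model in the class, it halts with probability one and its output has law $\mu$. The algorithm of KS is a sampler in this sense.

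### 2.3 Coupling From the Past

We say that a model is in the *KS class* if it satisfies assumption 2.1 and the following two conditions:

- For each $\epsilon>0$ there is a $t$ with $P^t(1,[0,\epsilon])>0$.
- $\nu$ gives positive mass to every nonempty open set.

KS run (1) from all states at date $-T$ with common shocks and entrant draws, and increase $T$ until they can verify that all paths agree at date zero. Their proposition 3.1 shows that, on the KS class, the required value $T^*$ satisfies $\mathbb P\{T^*>t\}=O(\gamma^t)$ for some $\gamma<1$.

There is no bound on $\mathbb ET^*$ in terms of $M$. To see this, take $x=1/2$ and $g(\phi,u)=\phi/3$. Let $\nu$ spread mass $\delta$ uniformly on $[0,1/2)$ and mass $1-\delta$ uniformly on $[1/2,1]$. Then $M=2$. The paths from $0$ and $1$ stay on opposite sides of $x$ as long as no entrant draw falls below $x$. Hence $\mathbb P\{T^*>t\}\ge(1-\delta)^t$ and $\mathbb ET^*\ge1/\delta$. When $\delta=0$ the paths never meet.

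## 3 Exact Sampling

Our starting point is that, for every integer $T\ge1$,

$$\nu G=\Big(\nu\sum_{j<T}K^j\Big)\Big(\sum_{i\ge0}K^{iT}\Big). \tag{2}$$

Algorithm 1 works in independent rounds. Step 1 picks $T$, and steps 2 and 3 realize the two factors in (2). An *entry date* is date zero or a date $t$ with $\Phi_{t-1}\in A$. The *age* at date $J$ is $J$ minus the last entry date up to and including $J$.

**Algorithm 1: An exact draw from $\mu$ under assumption 2.1**

Repeat the following round until a value is returned.

1. Simulate a firm started at $1$, and let $T$ be its lifetime.
2. Draw $J$ uniformly from $\{0,\dots,2T-2\}$. Simulate $\Phi_0,\dots,\Phi_J$ from (1) with $\Phi_0\sim\nu$, and let $a$ be the age at date $J$. If $a\ge T$ or $J-a\ge T$, abandon the round. Otherwise set $\phi=\Phi_J$.
3. Repeat the following, each time with a block of $T$ new shocks.
   - If a firm started at $1$ and driven by these shocks has lifetime at most $T$, **return** $\phi$.
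   - Otherwise, drive a firm started at $\phi$ by the same shocks. If its lifetime is at most $T$, abandon the round. If not, replace $\phi$ by its state after the $T$ shocks.

Since a round can be abandoned, the laws below are measures of total mass at most one. The missing mass is the probability of producing no value.

**Lemma 3.1.** *In any model, and given $T$, step 2 produces a value with probability at least $1/2$. The law of this value is $c_T\,\nu\sum_{j<T}K^j$ for some constant $c_T>0$.*

**Lemma 3.2.** *Let assumption 2.1 hold, and put $q_t:=\mathbb P_1\{\tau\le t\}$. Given $T$ and the initial $\phi$, the value returned by step 3 has law $q_T\sum_{i\ge0}K^{iT}(\phi,\cdot)$.*

The constants $c_T$ and $q_T$ are unknown, but neither depends on the state. By (2), the output of a round has a law proportional to $\mu$, whatever the value of $T$. The choice of $T$ affects only the speed.

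**Theorem 3.1.** *Under assumption 2.1, algorithm 1 halts with probability one and returns a draw from $\mu$. Moreover,*

$$\mathbb EN\le20M\qquad\text{and}\qquad \mathbb P\{N>t\}\le2e^{-t/(192M)}\quad(t\ge0).$$

In the example of section 2.3, this gives $\mathbb EN\le40$ for every $\delta$, including $\delta=0$.

For another illustration, take the second parameterization of KS, where $g(\phi,u)=\phi(0.65+0.35u)$, $x=0.35$ and $\nu=\mathrm{Beta}(5,1)$. Log productivity falls by more than $0.199$ per period on average, and never by more than $0.431$. Since $-\log x<1.05$, Wald's identity gives $M\le1+1.481/0.199<8.5$. Hence $\mathbb EN<170$. The rate delivered by the proof in KS satisfies $1-\gamma\le\nu(A)^3<2\times10^{-7}$. This is a comparison of guarantees only: the timings reported by KS are far better than their bound.

The next result shows that cost of order $M$ cannot be avoided, even by sharing work among many draws.

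**Theorem 3.2.** *Fix $x\in(0,1)$ and $n\ge1$. Suppose that a sampler returns $n$ independent draws from $\mu$ for every model in the KS class. Consider any model that satisfies assumption 2.1 and in which each $g(\cdot,u)$ is strictly increasing on $[x,1]$. At this model,*

$$\mathbb EN\ge n\sup_{y<1}h(y).$$

*If, in addition, each $g(\cdot,u)$ is continuous and $P(\phi,\{x\})=0$ for all $\phi\ge x$, then $\mathbb EN\ge nM$.*

The idea is as follows. Suppose that firms are moved to a particular high productivity level at a small rate $\epsilon$. A fraction of about $\epsilon M$ of all firms then carries the trace of such a move. The sampler cannot produce one of these firms without having seen a move, and it sees one with probability at most $\epsilon\,\mathbb EN$. The bound concerns samplers as defined in section 2.2, and does not apply to methods that use formulas for $\nu$ and $g$.

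We now return to a general state space. Monotonicity can be replaced by a condition on expected lifetimes alone.

**Assumption 3.1.** $M<\infty$, and $\max_{b\in B}h(b)=M$ for a given set $B\subset S$ of $k$ states.

The sampler need not know which member of $B$ is the maximizer. Assumption 2.1 implies assumption 3.1 with $B=\{1\}$.

A *trial* consists of $k$ independent firms, one started at each point of $B$. Its *length* is the longest of their lifetimes. We now let $q_t$ be the probability that this length is at most $t$.

**Lemma 3.3.** *Under assumption 3.1, $q_tM\le t$ for every integer $t\ge1$.*

This is a version of a classical bound for lifetimes that are new better than used in expectation (Marshall and Proschan, 1972). It allows a coin to stand in for a numerical bound on $M$.

Given $T$, put $\sigma:=q_T/4$. To toss a *$\sigma$-coin*, simulate a new trial just far enough to see whether its length is at most $T$. If it is, declare heads with probability $1/4$. In all other cases declare tails.

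An *advance* from $\phi$ simulates a firm in blocks of $T$ transitions, and tosses a $\sigma$-coin after each block that the firm completes. At the first head it reports the firm's state. It fails if the firm exits first. The reported state has law $W(\phi,\cdot)$, where

$$W:=\sum_{i\ge1}\sigma(1-\sigma)^{i-1}K^{iT}.$$

By lemma 3.3,

$$W(\phi,S)\le\sigma\sum_{i\ge1}\mathbb P_\phi\{\tau>iT\}\le\frac{\sigma M}{T}\le\frac14. \tag{3}$$

We can therefore use the following result of Nacu and Peres (2005, theorem 1, as restated in their section 3, with $\varepsilon=1/16$).

> There are constants $C_0<\infty$ and $\rho<1$, and a procedure that uses independent tosses of a coin with unknown success probability $p$, with the following property. For every $p\in[0,1/4]$, the procedure outputs $1$ with probability $2p$ and $0$ otherwise, and it uses more than $t$ tosses with probability at most $C_0\rho^t$.

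A *doubled advance* from $\phi$ runs this procedure, using the successes and failures of independent advances from $\phi$ as tosses. If the output is $1$, it reports the state from the first successful advance. Otherwise it fails. We show in section 5 that its law is $2W(\phi,\cdot)$. Algorithm 2 mixes powers of $2W$ geometrically, as Nacu and Peres do for scalar power series.

**Algorithm 2: An exact draw from $\mu$ under assumption 3.1**

Repeat the following round until a value is returned.

1. Simulate a trial, and let $T$ be its length.
2. Perform step 2 of algorithm 1.
3. Draw $I$ with $\mathbb P\{I=j\}=2^{-j-1}$ for $j\ge0$.
   - If $I=0$, toss a $\sigma$-coin. **Return** $\phi$ on heads, and abandon the round on tails.
   - If $I\ge1$, update $\phi$ by $I$ successive doubled advances. Abandon the round if one of them fails, and otherwise **return** $\phi$.

**Theorem 3.3.** *Under assumption 3.1, algorithm 2 halts with probability one and returns a draw from $\mu$. There is a universal constant $C$ such that*

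$$\mathbb EN\le CkM\qquad\text{and}\qquad\mathbb P\{N>t\}\le2e^{-t/(CkM)}\quad(t\ge0).$$

Algorithm 2 never reuses a shock, so independent draws from $\nu$ and $P(\phi,\cdot)$ are all it requires.

Our last result shows that two natural relaxations of the assumptions fail.

**Theorem 3.4.**

*(a) Let $S=[0,1]$ and $A=[0,x)$ with $x\in(0,1)$, and let $\delta>0$. No sampler is exact on the class of all models, monotone or not, with $M\le(1+\delta)h(1)<\infty$.*

*(b) Let $S$ be a separable metric space with a closed partial order and a least element $0$. Let $A$ be a decreasing Borel set containing $0$. Consider the class of models in which $M<\infty$ and each $g(\cdot,u)$ is increasing. This class has an exact sampler if and only if there is a finite set $B\subset S$ such that every $\phi\notin A$ satisfies $\phi\le b$ for some $b\in B$.*

Part (b) gives a sampler for monotone models on $[0,1]^d$. It also shows that monotonicity is not enough on $[0,\infty)$ with a threshold exit rule, even when expected lifetimes are bounded.

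## 4 Conclusion

In monotone entry-exit models on $[0,1]$ with a given threshold, an exact stationary draw costs at most twenty expected lifetimes of the most productive firm, whatever the entrant distribution. Under the regularity conditions of theorem 3.2, no black-box sampler that is exact on the KS class can manage with less than one. The upper bound extends, with a different constant, to non-monotone models in which a longest-lived state is known. We have not determined the best constant or compared the algorithms numerically.

## 5 Proofs

*Proof of lemma 2.1.* Let $M<\infty$. Then $G(\phi,A)=\mathbb P_\phi\{\tau<\infty\}=1$, so $\nu GQ=\nu GK+\nu=\nu G$. Thus $\nu G/m$ is stationary and gives mass $1/m$ to $A$. If $\pi$ is any stationary distribution, iterating $\pi=\pi K+\pi(A)\nu$ gives

$$\pi=\pi K^t+\pi(A)\,\nu\sum_{j<t}K^j.$$

The first term has mass at most $M/t$, so $\pi$ is proportional to $\nu G$.

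Under assumption 2.1, the lifetime is increasing in the initial state for each shock sequence. Hence $h$ is increasing. Choose $t$ with $q:=\mathbb P_1\{\tau\le t\}>0$. Then $K^t(\phi,S)\le1-q$ for all $\phi$, and so $M\le t/q$. $\square$

*Proof of lemma 3.1.* The step produces a value whenever $J<T$, and this has probability $T/(2T-1)>1/2$.

Let $u_t$ be the probability that $t$ is an entry date. Given that it is, $\Phi_t$ has law $\nu$. For $0\le t,j<T$ and measurable $E$, we therefore have

$$\mathbb P\{J-a=t,\ a=j,\ \Phi_J\in E\}=\frac{u_t}{2T-1}\,\nu K^j(E).$$

Summing over $t$ and $j$ proves the claim, with $c_T=\sum_{t<T}u_t/(2T-1)$. $\square$

*Proof of lemma 3.2.* Each block returns the current state $\phi$ with probability $q_T$, whatever that state is. The step moves on to another block when both firms have lifetime greater than $T$. By monotonicity, this happens exactly when the firm started at $\phi$ has lifetime greater than $T$. The state passed to the next block thus has law $K^T(\phi,\cdot)$. Blocks are independent, so the value returned in block $i+1$ has law $q_TK^{iT}(\phi,\cdot)$, where $\phi$ is the initial state. Now sum over $i$. $\square$

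For the tail bounds we use the Orlicz norm $\|X\|:=\inf\{s>0:\mathbb Ee^{|X|/s}\le2\}$. For $X\ge0$ it satisfies $\mathbb EX\le\|X\|$ and $\mathbb P\{X>t\}\le2e^{-t/\|X\|}$. The next lemma collects standard estimates. Part (a) is a discrete form of Khas'minskii's lemma.

**Lemma 5.1.**

*(a) If $M<\infty$, then $\mathbb E_\phi e^{\tau/(2M)}\le2$ for every $\phi$.*

*(b) Let $X_i\ge0$ be adapted to a filtration $(\mathscr F_i)$, with $\mathbb E[e^{X_i/s}\mid\mathscr F_{i-1}]\le2$. Let $R$ be a stopping time with $\|R\|\le r$, where $r\ge1$. Then $\|\sum_{i=1}^RX_i\|\le2rs$.*

*(c) If $R$ is geometric on $\{1,2,\dots\}$ with success probability $p$, then $\|R\|\le2/p$.*

*Proof.* (a) For $j\ge1$ we have

$$\tau^j\le j!\,\#\{(t_1,\dots,t_j):0\le t_1\le\dots\le t_j<\tau\}.$$

The count on the right has expectation $G^j(\phi,S)\le M^j$. Expanding the exponential gives the bound $\sum_{j\ge0}2^{-j}=2$.

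(b) Put $Y_j:=\sum_{i=1}^jX_i$. By Jensen's inequality, $\mathbb E[e^{X_i/(rs)}\mid\mathscr F_{i-1}]\le e^{1/r}$. Hence $\exp(Y_j/(rs)-j/r)$ is a nonnegative supermartingale. Cauchy–Schwarz and optional stopping give

$$\mathbb Ee^{Y_R/(2rs)}\le\big(\mathbb Ee^{Y_R/(rs)-R/r}\big)^{1/2}\big(\mathbb Ee^{R/r}\big)^{1/2}\le\sqrt2 .$$

(c) The function $\mathbb Ez^R=pz/(1-(1-p)z)$ equals $2$ at $z=2/(2-p)$, and $e^{p/2}\le2/(2-p)$. $\square$

*Proof of theorem 3.1.* By lemmas 3.1 and 3.2 and (2), the output of a round has law $\mathbb E[c_Tq_T]\,\nu G=p\mu$, where $p$ is the probability that the round returns a value. Given $T$, step 2 succeeds with probability at least $1/2$, and step 3 then succeeds with probability at least $q_T$. If $T'$ is an independent copy of $T$, then

$$\mathbb Eq_T=\mathbb P\{T'\le T\}\ge1/2. \tag{4}$$

Hence $p\ge1/4$. The rounds are IID, so their number $R$ is geometric with success probability $p$, and the returned value has law $\mu$.

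Let $X$ be the number of calls in one round. Step 1 makes $T-1$ calls. Step 2 makes $J+1\le2T$ calls, and $\mathbb E[J+1\mid T]=T$.

For step 3, extend its blocks to an infinite IID sequence of shocks. Let $\tau'$ be the lifetime, under this sequence, of the firm handed over by step 2. Put $\tau'=0$ if there is no such firm. Conditional on steps 1 and 2, $\tau'$ is either zero or an ordinary lifetime from $\phi$. At most $\lceil\tau'/T\rceil$ blocks are begun. The firms started at $1$ therefore use at most $\tau'+T$ calls in total, and the other firm uses at most $\tau'$. It follows that

$$X\le2T+(J+1)+2\tau'\le4T+2\tau'.$$

The first inequality gives $\mathbb EX\le5M$. By Wald's identity, $\mathbb EN=\mathbb EX/p\le20M$.

The second inequality and lemma 5.1(a) give $\|X\|\le12M$. By lemma 5.1(c), $\|R\|\le8$. Lemma 5.1(b) now gives $\|N\|\le192M$. $\square$

*Proof of theorem 3.2.* Let $N_0\le N$ be the number of entrant draws plus the number of distinct shocks used, with $N_0=\infty$ if the sampler does not halt. We will show that, for Lebesgue almost every $y$,

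$$\mathbb Ez^{N_0}\le(\mathbb E_yz^\tau)^n\qquad\text{for all }z\in(0,1). \tag{5}$$

*Step 1: atomic models.* Call a model in the KS class *atomic* if $\nu$ is carried by a countable set, and the maps $g(\cdot,u)$ form a countable family whose members are strictly increasing on $[x,1]$.

For such a model, let $D(y)$ consist of $y$ and all points obtained from $y$ by finitely many of these maps, each applied at a point of $[x,1]$. Let $D$ be the union of the sets $D(w)$ over the atoms $w$ of $\nu$. Then $D$ is countable, and $\mu(D)=1$ by lemma 2.1.

Call $y$ *generic* if $D(y)\cap D=\emptyset$. A fixed finite composition of the maps is injective on the set of starting points for which each map is applied at a point of $[x,1]$. Hence only countably many $y$ fail to be generic.

We claim that (5) holds in an atomic model for each generic $y$. Fix $z$ and perturb the model as follows. Independently with probability $1-z$, replace each entrant draw by $y$, and each map $g(\cdot,U)$ by the constant map with value $y$. The new maps are increasing, and the new primitives satisfy $\nu'\ge z\nu$ and $P'\ge zP$. So the perturbed model is in the KS class.

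Its kernel is $zQ+(1-z)\delta_y$, and its stationary distribution therefore satisfies $\mu'\ge z\mu'K+(1-z)\delta_y$. Iterating this inequality gives

$$\mu'(D(y))\ge(1-z)\sum_{t\ge0}z^tK^t(y,D(y))=(1-z)\sum_{t\ge0}z^t\,\mathbb P_y\{\tau>t\}=1-\mathbb E_yz^\tau .$$

Run the sampler on both models, with the same random numbers and the same underlying shocks and entrant draws. Given the unperturbed run, the probability that none of its $N_0$ inputs is replaced is $z^{N_0}$. In that case the two runs agree. All $n$ outputs then lie in $D$ almost surely, and hence outside $D(y)$. Since the sampler is exact for the perturbed model,

$$\mathbb Ez^{N_0}\le\big(1-\mu'(D(y))\big)^n\le(\mathbb E_yz^\tau)^n .$$

*Step 2: approximation.* Now take the model in the theorem. For an integer $r\ge2$, draw $V_1,\dots,V_r$ uniformly from $[0,1]$ and $Y_1,\dots,Y_r$ from $\nu$, all independently. These draws define a random model:

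- With probability $1-1/r$, an entrant equals $Y_i$ for a uniformly chosen index $i$. Otherwise it is drawn from a fixed distribution on the rationals in $[0,1]$ that charges each of them.
- With probability $1-1/r$, a shock acts as $g(\cdot,V_i)$ for a uniformly chosen index $i$. Otherwise it acts as $\phi\mapsto\phi/2$.

Every realization is in the KS class and is atomic. The set of $(y,V,Y)$ for which $y$ is not generic is measurable, being a countable union of sets defined by finitely many measurable equalities and inequalities. For each $(V,Y)$ it contains only countably many $y$. By Fubini's theorem, almost every $y$ is almost surely generic for all $r$. Fix such a $y$.

Let $\overline{\mathbb E}_r$ denote expectation when the model is first drawn and then simulated. Averaging the conclusion of step 1 gives

$$\overline{\mathbb E}_rz^{N_0}\le\overline{\mathbb E}_rz^{\tau_1+\dots+\tau_n}, \tag{6}$$

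where $\tau_1,\dots,\tau_n$ are the lifetimes of $n$ firms started at $y$ and simulated in turn with new shocks.

Consider the first $j$ entrant draws and the first $j$ maps under $\overline{\mathbb E}_r$. Except on an event of probability at most $(2j+j^2)/r$, none of them uses the alternative of probability $1/r$, and no index is repeated in either list. Conditional on this, they have the same joint law as in the original model.

These inputs and the sampler's random numbers determine $\min\{N_0,j+1\}$. Likewise, the first $j$ maps determine $\min\{\tau_1+\dots+\tau_n,j+1\}$. Each side of (6) therefore differs from its value in the original model by at most $z^j+(2j+j^2)/r$. Letting $r\to\infty$ and then $j\to\infty$ proves (5).

*Step 3: conclusion.* Subtract both sides of (5) from one, divide by $1-z$ and let $z\uparrow1$. Monotone convergence gives $\mathbb EN_0\ge nh(y)$ for almost every $y$. Since $h$ is increasing, the first claim follows.

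Under the additional conditions, a firm started at $1$ almost surely has a finite lifetime and stays strictly above $x$ until it enters $A$. By continuity, a firm driven by the same shocks from any $y$ close enough to $1$ lives at least as long. Fatou's lemma gives $\sup_{y<1}h(y)=h(1)=M$. $\square$

*Proof of lemma 3.3.* Choose $b\in B$ with $h(b)=M$. By the Markov property,

$$M=\mathbb E_b\min\{\tau,t\}+\int K^t(b,d\phi)\,h(\phi)\le t+\mathbb P_b\{\tau>t\}\,M .$$

Thus $\mathbb P_b\{\tau\le t\}\,M\le t$. The claim follows because $q_t\le\mathbb P_b\{\tau\le t\}$. $\square$

*Proof of theorem 3.3.* Fix $T$, and consider a doubled advance from $\phi$. The Nacu–Peres procedure cannot output $1$ after seeing only failures, because it outputs $1$ with probability zero when $p=0$. So the doubled advance is well defined. By (3), it succeeds with probability $2W(\phi,S)$. When this is positive, condition on the whole sequence of successes and failures. The state reported by the first successful advance then has law $W(\phi,\cdot)/W(\phi,S)$. Hence the doubled advance has law $2W(\phi,\cdot)$.

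For $i\ge1$, the coefficient of $K^{iT}$ in the expansion of $\sum_{j\ge1}W^j$ is

$$\sum_{j=1}^i\binom{i-1}{j-1}\sigma^j(1-\sigma)^{i-j}=\sigma .$$

The value returned by step 3 therefore has law

$$\frac\sigma2\,\delta_\phi+\sum_{j\ge1}2^{-j-1}(2W)^j(\phi,\cdot)=\frac{q_T}{8}\sum_{i\ge0}K^{iT}(\phi,\cdot).$$

By lemma 3.1 and (2), the output of a round has law $p\mu$ for some $p$. Since (4) also holds for trial lengths, $p\ge\mathbb Eq_T/16\ge1/32$.

It remains to bound the cost. Below, $C_1,\dots,C_4$ are universal constants.

The calls in step 1 are bounded by the sum of the $k$ lifetimes in the trial, and so is $T$. By lemma 5.1(a), this sum has norm at most $2kM$. Step 2 makes at most $2T$ calls. The cost of the coin tossed when $I=0$ is bounded by another sum of $k$ lifetimes. Together, these costs have norm at most $8kM$.

Now consider one advance, and let $\tau'$ be the full lifetime of its firm. Moving the firm takes at most $\tau'$ calls. At most $\tau'/T$ coins are tossed, each using at most $kT$ calls. The cost $X$ of the advance is thus at most $(k+1)\tau'$. By lemma 5.1(a), conditional on everything that precedes the advance,

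$$\mathbb E\big[e^{X/(4kM)}\,\big|\,\text{past}\big]\le2. \tag{7}$$

We apply lemma 5.1(b) three times, counting operations that are not performed as having zero cost.

1. By the uniform tail bound of Nacu and Peres, the number of advances in a doubled advance has conditional norm at most $C_1$ given the past. A round has at most $I$ doubled advances, and $\|I\|\le4$. Hence the total number of advances in a round has norm at most $C_2$.
2. This total is a stopping time for the filtration generated by steps 1 and 2, by $I$, and by the successive advances. By (7), the advances have total cost of norm at most $C_3kM$. The cost of the whole round then has norm at most $C_4kM$. In particular, each round ends almost surely.
3. The number of rounds is geometric, with norm at most $64$ by lemma 5.1(c). Hence $\|N\|\le128C_4kM$.

So the algorithm halts with probability one, its output has law $\mu$, and both bounds hold with $C=128C_4$. $\square$

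*Proof of theorem 3.4.* We begin with sufficiency in (b). Since $A$ is decreasing and the maps are increasing, $h$ is increasing. Also $h=1$ on $A$. Taking $B$ nonempty, we see that assumption 3.1 holds, and theorem 3.3 applies.

For the impossibility claims, suppose that an exact sampler exists. Both classes contain the *null model*, with $\nu=\delta_0$ and $g\equiv0$. In this model every call is answered by $0$. The sampler almost surely halts after a finite number $N$ of calls and returns $0$. Let $\Gamma$ be the finite random set of states at which it evaluates $g$. Both $N$ and $\Gamma$ depend only on the sampler's own random numbers.

In each case we construct a state $y\notin A$, an event $E$ of positive probability for the null run, a number $\eta>0$, and maps $g_L$ indexed by $L\ge2$. Model $L$ has incumbent dynamics $g_L$ and entrant distribution $(\delta_0+\delta_y)/2$.

*Case (a).* Each successive evaluation point has at most countably many atoms. So there is a $y\in(x,1)$ for which $E:=\{y\notin\Gamma\}$ has probability one. Put $\eta:=\delta/(1+\delta)$, and define

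$$g_L(y,u):=y\,\mathbb 1\{u>1/L\},\qquad g_L(\phi,u):=y\,\mathbb 1\{u>\eta\}\quad(\phi\ne y).$$

Then $h(y)=L+1$. Every other $\phi\ge x$ has $h(\phi)=h(1)\ge(1-\eta)h(y)$. Hence $M\le(1+\delta)h(1)<\infty$, and model $L$ is in the class.

*Case (b).* Suppose that no finite $B$ has the stated property. We claim that, for some $y\notin A$, the event

$$E:=\{\text{no }\phi\in\Gamma\text{ satisfies }\phi\ge y\}$$

has positive probability. If not, the closed set $\bigcup_{b\in\Gamma}\{\phi:\phi\le b\}$ almost surely contains a fixed countable dense subset of $S\setminus A$. It then contains all of $S\setminus A$, and a realization of $\Gamma$ would serve as $B$.

Fix such a $y$, and put $\eta:=1$. Let $g_L(\phi,u):=y$ if $\phi\ge y$ and $u>1/L$, and let $g_L(\phi,u):=0$ otherwise. These maps are increasing, and $M=h(y)=L+1$. So model $L$ is again in the class.

*Both cases.* On $E$ we have $g_L(\phi,u)=0$ for all $\phi\in\Gamma$ and $u\le\eta$. Hence, on $E$, the run in model $L$ reproduces the null run whenever each entrant draw used is $0$ and each shock used is at most $\eta$. The sampler therefore returns $0$ in model $L$ with probability at least

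$$\mathbb E\big[\mathbb 1_E\,\min\{\eta,1/2\}^N\big]>0,$$

where the expectation refers to the null run and does not depend on $L$. But lemma 2.1 gives $\mu(\{0\})\le1/m\le2/L$ in model $L$. For large $L$ this contradicts exactness. $\square$
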